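# A Note on the Cost of Analyticity in Calculi for Non-deterministic Many-valued Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kaminski's calculi for non-deterministic finite-valued logics, a derivation from assumptions can be confined to subformulas of its assumptions and conclusion. We study the resulting growth of tree-like derivations. For every logic the worst-case growth is either at most quasi-polynomial or exponential, and a simple test on the truth tables tells which. For two-valued logics there are exactly three cases: polynomial, $S^{\Theta(\log S)}$, and exponential. For arbitrary finite-valued logics it is undecidable whether the growth is polynomial.

## 1. Introduction

A non-deterministic many-valued logic $M$ [1, 2] is given by a set $V$ of $n\ge2$ truth values and finitely many connectives, each with a truth table $\ast:V^\ell\to P(V)\setminus\{\emptyset\}$. Kaminski [12] turns these tables into two calculi, $NMVL_A$ and $NMVL_R$. He proves that both are complete for derivations from assumptions, and that cuts can be eliminated from $NMVL_R$-derivations without assumptions.

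With assumptions, cuts are unavoidable. A derivation can still be made *analytic*, that is, confined to subformulas of the assumptions and the conclusion. We ask how the price of this restriction depends on the truth tables. A cut on a new formula resembles an extension variable in resolution, but a non-deterministic table defines that variable only in part. So the question is how much of a definition is needed to shorten proofs.

Let $c_M(S)$ be the size needed, in the worst case, to replace a tree-like derivation of size $S$ by an analytic tree-like one. We prove the following.

- Either $c_M(S)\le S^{O(\log S)}$ or $c_M(S)\ge 2^{S^{\Omega(1)}}$, according to a decidable condition on the individual tables (Theorem 3.2).
- For $n=2$, the cost is polynomial, $S^{\Theta(\log S)}$, or exponential. Each case occurs and has an explicit description (Theorem 4.1).
- For arbitrary $M$, it is undecidable whether $c_M$ is polynomially bounded (Theorem 5.1).

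All our lower bounds use assumptions, and we make no claim about the optimal cost without them.

Analyticity of labelled calculi was characterized, as a qualitative property, by Baaz, Lahav, and Zamansky [3]. The closest quantitative results we know concern classical conjunction. Allowing conjunctions of two literals speeds up resolution exponentially, both for trees [10] and for sequences [13]. Theorem 3.2 determines all finite tables that give such a speed-up for trees. They include tables in which any two entries intersect. Techniques taken from earlier work are credited where they are used.

Section 2 replaces derivations by search trees. Sections 3, 4, and 5 prove the three theorems. The appendix extends the exponential lower bound to derivations written as sequences.

## 2. Translating derivations to search trees

We identify truth values with their labels. A *map* is any function $v$ from formulas to $V$. It *obeys the table* at $\varphi=\ast(\varphi_1,\dots,\varphi_\ell)$ if $v(\varphi)\in\ast(v(\varphi_1),\dots,v(\varphi_\ell))$. A *valuation* is a map that obeys the tables everywhere. A function that obeys the tables on a set closed under subformulas extends to a valuation.

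A labelled formula $(\varphi,k)$ is true under $v$ if $v(\varphi)=k$. A sequent $\Gamma\to\Delta$, where $\Gamma$ and $\Delta$ are finite sets of labelled formulas, is false if all of $\Gamma$ is true and all of $\Delta$ is false.

The calculus $NMVL_A$ has the identity axioms $(\varphi,k)\to(\varphi,k)$ and the table axioms
$$(\varphi_1,k_1),\dots,(\varphi_\ell,k_\ell)\to\{\ast(\varphi_1,\dots,\varphi_\ell)\}\times\ast(k_1,\dots,k_\ell).$$
Its rules are weakening on either side, the shifts
$$\frac{\Gamma,(\varphi,k)\to\Delta}{\Gamma\to\Delta,\{\varphi\}\times(V\setminus\{k\})}\qquad\frac{\Gamma\to\Delta,(\varphi,k)}{\Gamma,(\varphi,k')\to\Delta}$$
and cut and resolution
$$\frac{\Gamma\to\Delta,(\varphi,k)\quad\ \Gamma,(\varphi,k)\to\Delta}{\Gamma\to\Delta}\qquad\frac{\Gamma\to\Delta,(\varphi,k)\quad\ \Gamma\to\Delta',(\varphi,k')}{\Gamma\to\Delta,\Delta'}$$
where $k\ne k'$.

Outside the appendix, derivations are trees. Size is the number of symbols. Constants in asymptotic notation may depend on $M$.

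**Definition 2.1.** A derivation of a sequent $\Sigma$ from a set of sequents $\mathbf\Sigma$ is *analytic* if each of its formulas is a subformula of a formula in $\mathbf\Sigma$ or $\Sigma$. The *cost* $c_M(S)$ is the least number such that, whenever $\Sigma$ has a derivation from $\mathbf\Sigma$ of size at most $S$, it has an analytic one of size at most $c_M(S)$.

The translations between $NMVL_A$ and $NMVL_R$ in [12, Section 3] are polynomial, preserve trees, and add no formulas. Our results therefore hold for both calculi.

Consider a binary tree whose inner nodes ask whether a labelled formula is true. Every map follows one branch. A leaf is *closed* if all maps reaching it satisfy $\Sigma$, or if they all falsify one and the same assumption or table axiom. A *search tree* is such a tree with all leaves closed. To *read* a formula is to ask questions until its value is known.

**Lemma 2.2.**

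1. A derivation of size $S$ yields a search tree with at most $2S$ leaves that asks only about formulas of the derivation.
2. Suppose a search tree has $L$ leaves, and the distinct formulas in its questions and in $\Sigma$ have total length at most $N\ge2$. Then it yields a derivation of size $LN^{O(1)}$ that uses only these formulas.

*Proof.* This is the usual correspondence for tree-like resolution.

(1) Ask about the members of $\Sigma$, stopping if $\Sigma$ is found true. Otherwise climb the derivation, keeping the current sequent false. This takes one question at a cut or resolution and none at the other rules. An identity axiom is never false.

(2) Let $\Sigma$ be $\Gamma\to\Delta$. Give each node the sequent $\Gamma,\Gamma'\to\Delta,\Delta'$, where $\Gamma'$ and $\Delta'$ collect the positive and negative answers leading to it. Inner nodes become cuts.

A sequent true under all maps has a labelled formula on both sides, or two labels of one formula on the left, or all labels of one formula on the right. It follows from an identity axiom by at most one shift and weakenings. This covers the leaves at which $\Sigma$ is satisfied.

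At any other leaf, let $\Gamma_0\to\Delta_0$ be the falsified initial sequent. Its formulas have all been asked about. Adding a member of $\Gamma_0$ to the right of the leaf's sequent, or a member of $\Delta_0$ to its left, gives a sequent true under all maps. Cut these sequents against a weakening of $\Gamma_0\to\Delta_0$. ∎

For the upper bounds, fix a derivation of size $S$ and discard the unused assumptions. Let $T$ be its search tree, $F$ the set of its subformulas, and $A\subseteq F$ the set of subformulas of $\mathbf\Sigma$ and $\Sigma$. By soundness, reading all of $A$ gives a search tree. Hence $c_M(S)\le2^{O(S)}$ for every $M$.

A *simulation* walks down $T$. At each step it may ask questions about formulas in $A$, and the possible sequences of answers are the *outcomes* of that step. It must maintain the following property.

> $(\dagger)$ Every function $A\to V$ consistent with the answers so far extends to a map that reaches the current node of $T$ and obeys the tables on $F\setminus A$.

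At each inner node of $T$, choose a child with at most half of the node's leaves and call it *light*. The other child is *heavy*. The next count is of a kind familiar from decision tree rank, cf. [8, 9].

**Lemma 2.3.** If each step of a simulation has at most $Q$ outcomes, of which at most one leads to the heavy child, then there is an analytic derivation of size $S^{O(1+\log Q)}$.

*Proof.* By $(\dagger)$, a leaf of $T$ reached with consistent answers is not closed by a table axiom for a formula outside $A$. It is therefore closed by a sequent over $A$, and the questions of the simulation form a search tree.

A subtree of $T$ with $L$ leaves produces at most $LQ^{\log_2L}$ leaves. Indeed, if its heavy and light subtrees have $L_0$ and $L_1$ leaves, induction gives at most
$$L_0Q^{\log_2L}+Q\cdot L_1Q^{\log_2L-1}=LQ^{\log_2L}.$$
Now apply Lemma 2.2. ∎

A *unary selection* of $\ast$ is a function $f:V^\ell\to V$ that depends on at most one argument and satisfies $f(r)\in\ast(r)$ for all $r$.

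**Corollary 2.4.** If every table has a unary selection, then $c_M$ is polynomially bounded.

*Proof.* Give the atoms outside $A$ fixed values and evaluate the rest of $F\setminus A$ by the selections. Each formula becomes a constant or a function of one formula of $A$. Ask in turn about the values of that formula which lead to the light child, stopping at a positive answer. Lemma 2.3 applies with $Q=n+1$. ∎

## 3. Reading the cost from the truth tables

For a non-empty $X\subseteq V^\ell$, let $[X]=\pi_1(X)\times\dots\times\pi_\ell(X)$ be the product of its projections, and let $[\emptyset]=\emptyset$. Given a table $\ast$, let
$$N_k=\{r\in V^\ell:k\notin\ast(r)\}$$
be the set of rows that exclude $k$. For sequences $\sigma$ of distinct truth values, define
$$B_{\text{empty}}=V^\ell,\qquad B_{\sigma k}=[B_\sigma\cap N_k].$$

**Definition 3.1.** The table $\ast$ is *exhaustible* if $B_\sigma\neq\emptyset$ for some enumeration $\sigma$ of all of $V$.

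Classical conjunction is exhaustible: exclude "true" first. So is the table $a\ast b=\mathbb Z_3\setminus\{a+b\}$, for which every $[N_k]$ is $V^2$, although any two of its entries intersect. A table with a unary selection $f$ is not exhaustible, because $B_\sigma\subseteq\{r:f(r)\text{ does not occur in }\sigma\}$.

**Theorem 3.2.** (Dichotomy)

1. If no table of $M$ is exhaustible, then $c_M(S)\le S^{O(\log S)}$.
2. Otherwise $c_M(S)\ge2^{S^\varepsilon}$ for some $\varepsilon>0$ and all large $S$.

**Corollary 3.3.** For deterministic $M$, the cost is polynomial if every connective depends on at most one argument, and exponential otherwise.

*Proof.* Let $\ast$ be deterministic, non-constant, and not exhaustible. A row in $[N_k]\setminus N_k$ would lie in every other $N_{k'}$ and make $\ast$ exhaustible. So $N_k=[N_k]$, and the rows with value $k$ form a union of sets $\{r:r_j=a\}$. Such sets for different values are disjoint, so they have the same $j$. As at least two values occur, one $j$ serves for all of them, and $\ast$ depends on that argument only. Apply Corollary 2.4 and Theorem 3.2. ∎

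### 3.1. The upper bound

*Proof of Theorem 3.2(1).* We keep a non-empty list $L_\varphi\subseteq V$ for each $\varphi\in F$. For $\varphi\in A$ it consists of the values consistent with the answers so far. An atom outside $A$ has a fixed singleton list.

For $\varphi=\ast(\varphi_1,\dots,\varphi_\ell)\notin A$, put $R_\varphi=\prod_jL_{\varphi_j}$. We require one of the following.

- $\varphi$ is *fixed at* $k$: $L_\varphi=\{k\}$, and $k\in\ast(r)$ for all $r\in R_\varphi$.
- $\varphi$ has a *history* $\sigma$: $L_\varphi$ consists of the values not in $\sigma$, and $R_\varphi\subseteq B_\sigma$.

Initially all histories are empty. Both requirements persist when the lists of the arguments shrink.

In either case $\ast(r)$ meets $L_\varphi$ for every $r\in R_\varphi$. Otherwise, in the second case, $r$ would lie in $B_\sigma$ and in every $N_k$ with $k$ outside $\sigma$, and $\ast$ would be exhaustible. Thus every choice from the lists on $A$ extends to a choice from all the lists that obeys the tables on $F\setminus A$.

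The following procedure $\mathrm{Test}(\varphi,k)$ either returns "yes" and leaves $L_\varphi=\{k\}$, or returns "no" and leaves $k\notin L_\varphi$.

1. If one of these conditions already holds, return accordingly. Otherwise, if $\varphi\in A$, ask $(\varphi,k)$ and return the answer.
2. In the remaining case $\varphi$ has a history $\sigma$. If $B_{\sigma k}=\emptyset$, fix $\varphi$ at $k$ and return "yes".
3. Otherwise call $\mathrm{Test}(\varphi_j,a)$ in turn for all $j$ and all $a\notin\pi_j(B_{\sigma k})$. At the first "yes", fix $\varphi$ at $k$ and return "yes".
4. If all these calls return "no", give $\varphi$ the history $\sigma k$ and return "no".

When $\varphi$ is fixed in step 2 or 3, we have $R_\varphi\subseteq B_\sigma\setminus B_{\sigma k}$, so $R_\varphi$ misses $N_k$. In step 4 we have $R_\varphi\subseteq B_{\sigma k}$. The requirements are therefore preserved.

Suppose $T$ asks about $\varphi$, and let $K$ be the set of values of $\varphi$ that lead to the light child. Call $\mathrm{Test}(\varphi,k)$ in turn for $k\in K$. Go to the light child at the first "yes", and to the heavy child if there is none. Every choice from the lists reaches the new node, so $(\dagger)$ holds.

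A positive answer to a question about $A$ makes all pending calls return "yes". It therefore ends the step at the light child. No question is repeated, so there are at most $nS+1$ outcomes, and only the all-negative one can be heavy. Apply Lemma 2.3. ∎

### 3.2. The lower bound

Let $\ast$ be exhaustible. Rename the values so that $1,\dots,n$ is a witnessing enumeration, and put $X_t=B_{1\dots(t-1)}\cap N_t$. Then
$$\emptyset\ne X_t\subseteq N_t,\qquad \pi_j(X_1)\supseteq\dots\supseteq\pi_j(X_n)\quad\text{for all }j.$$

We nest a contradiction $n-1$ levels deep, so that each level lets a short derivation exclude one more value of $\ast$. The single-level pattern resembles the pebbling contradictions of [5, 10].

**The assumptions.** Let $m\ge3$. Let $P$ be a system of $m^{O(1)}$ variables and constraints, each constraint involving at most three variables. The variables are *bits*, ranging over $\{0,1\}$, and *pointers*, ranging over $\{1,\dots,m\}$. A *word* is a sequence of letters $(x,y)$, where $x$ is a bit of $P$ and $y\in\{1,2\}$.

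For each word $w$ of length at most $n-2$, take a copy $P^w$ of $P$, with variables $x^w$. Each variable of each copy has a *code*, consisting of two strings of $\lceil\log_nm\rceil$ new atoms. The coordinatewise sum of the two strings modulo $n$ determines the *content* of the variable through a fixed surjection. The content of a pointer is its value. The content of a bit lies in $\{0,1,2\}$, and the bit equals $1$ when its content is non-zero.

The word $w(x,y)$ is *active* if $x^w$ has content $y$. If $w(x,y)$ is the prefix of length $t$ of a word $e$, we call $x^w$ the *$t$-th bit* of $e$.

For each word $e$ of length $n-1$, take a tuple $\vec p_e$ of $\ell$ new atoms and put $\gamma_e=\ast(\vec p_e)$. The *level* of $e$ is the least $t\ge1$ such that its prefix of length $t$ is not active, or $n$ if there is no such $t$. We impose two kinds of conditions:

- **(i)** the constraints of all the copies $P^w$;
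- **(ii)** for each $e$, the condition $\vec p_e\in N_t$, where $t$ is the level of $e$.

Each condition involves $O(\log m)$ atoms. For every assignment to them that violates it, take the sequent that lists this assignment on the left and has an empty right side. These sequents form a set $\mathbf\Sigma(P)$ of size $m^{O(1)}$. The conclusion will be the empty sequent.

**Operations for a short search.** A word $w$ of length $t-1$ is *ready* if the codes of its bits have been read, its non-empty prefixes are active, and $\gamma_e\notin\{1,\dots,t-1\}$ is known for all $e$ extending $w$. The empty word is ready.

If a word $e$ of length $n-1$ is ready, then its level is $n$ and $\gamma_e=n$. Reading $\vec p_e$ then falsifies an assumption of kind (ii) or a table axiom.

Let $w$ be ready and of length $t-1\le n-2$. To *probe* a bit $x$ of $P^w$, ask $(\gamma_e,t)$ for all $e$ extending $w(x,1)$ or $w(x,2)$, stopping at a positive answer. If there is none, $x$ is *cleared*. Otherwise read the atoms of condition (ii) for the $e$ found. If $x^w=0$, then $e$ has level $t$, and we reach a closed leaf as before. Thus:

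- A probe has one outcome that clears the bit. Each of its other $m^{O(1)}$ outcomes closes the branch or reveals a code giving the bit the value $1$.
- If a cleared bit $x$ is read and has content $y\neq0$, then $w(x,y)$ is ready.

**Supports.** A sequent over the atoms is false exactly when all its *exclusions* hold. These are the statements $p\ne a$ for $(p,a)$ on its right side, and $p\ne a$ for $(p,a')$ on its left side and $a\ne a'$.

If $p$ belongs to the code of a variable, the *support* of $p\neq a$ is that variable alone. If $p$ is the $j$-th atom of $\vec p_e$, let $\mu$ be the number of $t$ with $a\in\pi_j(X_t)$; these $t$ are $1,\dots,\mu$. The support of $p\ne a$ then consists of the first $\min(\mu,n-1)$ bits of $e$. The support of a sequent is the union of the supports of its exclusions.

The next lemma adapts the random restriction argument for exclusive-or substitutions, see [4].

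**Lemma 3.4.** There is $\delta>0$, depending only on $\ast$, with the following property. Given fewer than $2^{\delta W}$ sequents over the atoms of $\mathbf\Sigma(P)$, one can associate with each assignment $\alpha$ to the variables of all copies an assignment $\hat\alpha$ to the atoms so that:

- **(a)** $\hat\alpha$ encodes $\alpha$ and satisfies (ii);
- **(b)** the truth of an exclusion under $\hat\alpha$ depends only on the restriction of $\alpha$ to its support;
- **(c)** each given sequent whose support has at least $W$ elements is true under every $\hat\alpha$.

*Proof.* Make the following choices uniformly and independently.

- For each variable, choose one of the two strings of its code and fix its values.
- For each bit, choose the content in $\{1,2\}$ that will represent the value $1$.
- For each $e$ and $t$, choose a row $r_{e,t}\in X_t$.

Given $\alpha$, fill the other string of each code, by a fixed rule, to obtain the required content. Put $\vec p_e=r_{e,t}$, where $t$ is the resulting level of $e$. This gives (a). Property (b) is clear for code atoms. For an atom $p$ of $\vec p_e$, the support of $p\ne a$ either determines the level of $e$ or shows that it exceeds $\mu$, and in the latter case $p\ne a$ holds.

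Consider an exclusion $p\ne a$ with non-empty support, and let $z$ be the last variable of that support. We describe an event on which $\hat\alpha(p)=a$ for all $\alpha$.

For a code atom, the event is that $p$ is fixed to $a$. For the $j$-th atom of $\vec p_e$, require that $r_{e,1},\dots,r_{e,\mu}$ all have $a$ in position $j$. If $\mu<n$, require also that the content chosen for $z$ differs from the second component of the $\mu$-th letter of $e$. The level of $e$ is then always at most $\mu$. In both cases the event has probability at least $\eta=\frac12n^{-\ell n}$. It depends only on the choices for $z$ and, in the second case, for $e$.

The supports with a given last variable $x^w$ contain only $x^w$ and bits of $w$, fewer than $n$ variables in all. So a sequent whose support has at least $W$ elements has exclusions with at least $W/n$ different last variables. A word $e$ accounts for fewer than $n$ of these. We can therefore select at least $W/n^2$ exclusions whose events are independent.

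The probability that none of these events occurs is at most $(1-\eta)^{W/n^2}$, which we write as $2^{-\delta W}$. The union bound gives (c). ∎

*Proof of Theorem 3.2(2).* Let $P$ have bits $x_1,\dots,x_m$ and pointers $s_1,\dots,s_m$. Its constraints are $x_m=1$ and, for all $i,j$,
$$x_i=1\text{ and }s_i=j\quad\Longrightarrow\quad j<i\text{ and }x_j=1.$$

Given a ready word $w$ of length at most $n-2$, probe $x_1,\dots,x_{m-1}$ in $P^w$ until one is not cleared. Let $i$ be its index, or $m$ if all are cleared. Read $x_i$, $s_i$, and $x_j$, where $j=s_i$. Either the branch closes, or $x_j$ is a cleared bit with value $1$ and we obtain a longer ready word. This round has $m^{O(1)}$ outcomes, and there are $n-1$ rounds. By Lemma 2.2, the empty sequent has a derivation from $\mathbf\Sigma(P)$ of size $m^{O(1)}$.

An analytic derivation gives a search tree that asks only about the atoms. Suppose this tree has fewer than $2^{\delta m}$ nodes. Apply Lemma 3.4, with $W=m$, to the sequents $\Gamma'\to\Delta'$ that record the answers at its nodes.

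We follow the branch of $\hat\alpha$ by inspecting variables of $\alpha$. At a question $(p,a)$, one answer adds the exclusion $p\ne a$, and the other adds all $p\ne a'$ with $a'\neq a$. The two corresponding supports are comparable under inclusion. By (b), either one determines the answer, and we inspect the smaller. All inspected variables thus lie in the support of the node reached. By (c) there are fewer than $m$ of them. By (a), the leaf names a constraint violated by $\alpha$.

An adversary defeats every such procedure. In each copy, when $x_i$ or $s_i$ is first inspected, it sets both. If $i$ is the largest untouched index, it puts $x_i=1$ and lets $s_i$ be the next largest untouched index. Otherwise it puts $x_i=0$ and $s_i=1$. This is possible for $m-1$ inspections, after which each single constraint can still be satisfied.

Hence the tree has at least $2^{\delta m}$ nodes, and analytic derivations have size $2^{\Omega(m)}$. Since $c_M$ is monotone, the theorem follows. ∎

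## 4. Classifying two-valued logics

**Theorem 4.1.** (Trichotomy) Let $V=\{0,1\}$.

1. If every table has a unary selection, then $c_M(S)\le S^{O(1)}$.
2. If some table is exhaustible, then $c_M(S)\ge2^{S^{\Omega(1)}}$.
3. In all other cases, $c_M(S)=S^{\Theta(\log S)}$.

The third case occurs, so the bound in Theorem 3.2(1) is optimal. Take the four-place table with entry $\{1\}$ at $1000$ and $0100$, entry $\{0\}$ at $0010$ and $0001$, and entry $\{0,1\}$ elsewhere. It is not exhaustible, since $[N_0]$ misses $N_1$ and $[N_1]$ misses $N_0$. It has no unary selection, since for each $j$ both singleton entries occur among the rows with $r_j=0$.

We prove the missing lower bound in a form that will also serve in Section 5.

**Proposition 4.2.** Let $M$ be arbitrary, and let $V_0,V_1\subseteq V$ be disjoint and non-empty. Suppose there are a formula $\theta(q_1,\dots,q_\ell)$, $\ell\ge2$, and tuples $r^{j,b}\in\{0,1\}^\ell$, for $j=1,\dots,\ell$ and $b=0,1$, such that

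- $r^{j,0}_j=r^{j,1}_j$, and
- every valuation with $v(q_i)\in V_{r^{j,b}_i}$ for all $i$ has $v(\theta)\in V_b$.

Then $c_M(S)\ge S^{\Omega(\log S)}$.

*Proof.* Write $0$ and $1$ for fixed elements of $V_0$ and $V_1$. In the complete $\ell$-ary tree of depth $d$, put distinct atoms at the leaves. At each inner node put $\theta$ applied to the formulas of its children. The root formula $\gamma$ has length $2^{O(d)}$.

For $b\in\{0,1\}$ and $J=(j_1,\dots,j_d)\in\{1,\dots,\ell\}^d$, label the tree as follows. The root gets $b$. The children of a node of depth $t-1$ with label $c$ get the labels $r^{j_t,c}$. Let $x(b,J)$ be the resulting assignment to the atoms, and let $\Omega$ be the set of these assignments. Thus $|\Omega|\le2\ell^d$. Every valuation extending $x(b,J)$ sends $\gamma$ into $V_b$, so $g(x(b,J))=b$ defines a function on $\Omega$.

For a non-empty $Y\subseteq\Omega$, let $s(Y)$ be the least number of leaves in a decision tree over the atoms that computes $g$ on $Y$. The atom at position $(i_1,\dots,i_d)$ distinguishes $x(0,J)$ from $x(1,J)$ only if $i_t\ne j_t$ for all $t$. So it distinguishes at most $(\ell-1)^d$ of these $\ell^d$ pairs. Each pair must be distinguished, whence
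$$s(\Omega)\ge\big(\ell/(\ell-1)\big)^d.\tag{1}$$

**The assumptions.** Let $m=2^d$. Take disjoint copies $z_i,z'_i$, $0\le i\le m$, of the tuple of atoms, and write $u_i=g(z_i)\oplus g(z_i')$. For each copy, forbid every minimal initial segment of values that does not extend to a member of $\Omega$. Also forbid every choice of two or four members of $\Omega$ that violates one of the conditions
$$u_0=0,\qquad u_i=u_{i+1}\ \ (i<m),\qquad u_m=1.\tag{2}$$
As before, an assignment is forbidden by listing it on the left of a sequent with empty right side. The conclusion is the empty sequent.

**A short derivation.** Provisionally take $g$ on a copy to be $1$ if its formula $\gamma$ has a value in $V_1$, and $0$ otherwise. Binary search reads $O(d)$ such formulas and finds a condition in (2) violated by the provisional values.

Treat each of the at most four copies involved as follows. Read its atoms in order, until a forbidden segment appears or some $x(b,J)$ is obtained. Then visit the nodes bottom-up. At a node with label $c$, ask in turn about the values of its formula outside $V_c$. At the first positive answer, read the boundedly many instances of subformulas of $\theta$ at that node. By the hypothesis on $\theta$, a table axiom is false.

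If the branch has not closed, the provisional values were correct, and an assumption is false. There are boundedly many phases, each with $2^{O(d)}$ outcomes. So the empty sequent has a derivation of size $2^{O(d)}$.

**Analytic derivations.** We use a weighted induction, in the spirit of the composition theorems for rank in [8]. A *position of order $h$* consists of an interval $[a,a+2^h]\subseteq[0,m]$ and a non-empty subset of $\Omega$ for each copy, such that:

- for $i\le a$, the two sets are singletons giving $u_i=0$;
- for $i\ge a+2^h$, they are singletons giving $u_i=1$;
- for the remaining, *inner*, indices $i$, the function $g$ is non-constant on both sets.

Its *weight* is the product of the $h$ smallest numbers $s(Y)$ among the inner copies. We claim that a decision tree which names a false assumption for every input from a position has at least as many leaves as the weight of the position.

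The proof is by induction on the tree. The case $h=0$ is trivial. If $h\ge1$, no assumption is false on all inputs, so the tree is not a leaf. If its first question is constant on the position, pass to the relevant subtree. Otherwise the question splits the set $Y$ of an inner copy, with index $i$, into non-empty parts $Y_0,Y_1$, and $s(Y_0)+s(Y_1)\ge s(Y)$.

There are at least $h$ other inner copies. Let $\Pi$ be the product of their $h-1$ smallest numbers, and let $\kappa$ be the next one. The weight is $\Pi\min(s(Y),\kappa)$. It suffices to show that the subtree for $Y_c$ has at least $\Pi\min(s(Y_c),\kappa)$ leaves, for $c=0,1$.

If $s(Y_c)>1$, this is the induction hypothesis. If $s(Y_c)=1$, pass to a half of the interval in which $i$ is not inner. For each index that ceases to be inner, shrink its two sets to singletons with the required parity. This is possible because $g$ is still non-constant on at least one of the two sets. The result is a position of order $h-1$ and weight at least $\Pi$, and the claim follows.

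Start from a position of order $d$ in which all inner sets are $\Omega$. By (1), a search tree over the atoms has $2^{\Omega(d^2)}$ leaves. Lemma 2.2 and the monotonicity of $c_M$ complete the proof. ∎

*Proof of Theorem 4.1.* By Corollary 2.4 and Theorem 3.2, only the lower bound in case 3 remains. Let $\ast$ have no unary selection, so that $\ell\ge2$. For each $j$ there is an $a$ such that the entries of the rows with $r_j=a$ have no common value. Among these rows are some $r^{j,0}$ and $r^{j,1}$ with entries $\{0\}$ and $\{1\}$. Apply Proposition 4.2 to $\theta=\ast(q_1,\dots,q_\ell)$. ∎

## 5. Recognizing polynomial cost

Without a bound on the number of truth values, polynomial cost has no effective description.

**Theorem 5.1.** It is undecidable, given $M$, whether $c_M$ is polynomially bounded. This remains true under the promise that $c_M$ is either polynomially bounded or $S^{\Theta(\log S)}$.

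We use the following result of Filipe, Caleiro, and Marcelino [11], see also [7, Section 3]. Given a finite non-deterministic logic $H$ with truth values $U$ and a set $D\subseteq U$, it is undecidable whether $H$ has a *theorem*, that is, a formula whose value lies in $D$ under all valuations.

We may assume that $H$ has no nullary connectives. Giving them a dummy argument does not affect the existence of a theorem, as one sees by inserting or erasing that argument. By substitution, if $H$ has a theorem, then it has one in a single atom.

From $H$ we construct $M$. Its values are $\#$ and the triples
$$(b,c,u)\in\{0,1\}\times\{0,1\}\times(U\cup\{\bot\}),$$
whose components we call the *signal*, the *colour*, and the *mark*. Let $V_b$ be the set of triples with signal $b$. The connectives are as follows.

- Each connective $\circ$ of $H$ is retained and called *old*. Suppose its arguments are triples with a common signal $b$, a common colour $c$, and marks $u_1,\dots,u_\ell$. The entry then consists of $(b,c,\bot)$ and, if no $u_i$ is $\bot$, all $(b,c,u)$ with $u\in\circ(u_1,\dots,u_\ell)$. All other entries are $V$.
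- There is one new four-place connective $\beta$. Its first two arguments are its *$1$-arguments*, and its last two are its *$0$-arguments*. Suppose all four are triples with marks in $D\cup\{\bot\}$, exactly one has signal $1$, and that one is a $b$-argument. The entry is then $V_b$. All other entries are $V$.

Let $\nu(b,c,u)=(b,c,\bot)$ and $\nu(\#)=\#$. Applying $\nu$ to any one argument is a unary selection of an old connective, so the old tables are not exhaustible. Neither is $\beta$, because $[N_k]$ misses $N_{k'}$ whenever $k$ and $k'$ are triples with different signals. Hence $c_M(S)\le S^{O(\log S)}$, and Theorem 5.1 follows from the next two lemmas.

**Lemma 5.2.** If $H$ has a theorem, then $c_M(S)\ge S^{\Omega(\log S)}$.

*Proof.* Let $\tau(q)$ be a theorem of $H$, and let $v$ be an $M$-valuation with $v(q)\in V_b$. All subformulas of $\tau$ get the signal and colour of $q$. If the mark of $\tau$ is not $\bot$, then no subformula has mark $\bot$, and the marks obey the tables of $H$. Thus $\tau$ has signal $b$ and a mark in $D\cup\{\bot\}$.

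Proposition 4.2 now applies to $\theta=\beta(\tau(q_1),\dots,\tau(q_4))$. For $r^{j,b}$, take a tuple whose only $1$ is at a $b$-argument other than the $j$-th argument. ∎

**Lemma 5.3.** If $H$ has no theorem, then $c_M$ is polynomially bounded.

*Proof.* We give a simulation with boundedly many outcomes per step.

**Settled formulas.** Some formulas of $F$ are *settled*: each is permanently defined as a constant or as a function of one formula of $A$. For all values on $A$ consistent with the answers, the table must be obeyed at each settled formula outside $A$, whatever values the unsettled formulas take.

Initially, each formula of $A$ is settled as itself, and the other atoms are settled as constants. At the start and after each step we apply the following rule as long as possible: if an unsettled formula has an old main connective and a settled argument $\chi$, settle it as $\nu(\chi)$. The operations below never settle a formula with an old main connective unless one of its arguments is settled too. So, between steps, such a formula is settled exactly when it has a settled argument.

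**Towers.** A *source* is an unsettled formula with main connective $\beta$ whose arguments are all settled. The *tower* of a source $\zeta$ consists of the formulas of $F$ of the form $\tau(\zeta)$, where $\tau(q)$ is a formula of $H$ in the single atom $q$. It includes $\zeta$. Its members are unsettled, and different towers are disjoint.

If some $b$-argument of $\zeta$ has signal $1$, then the entry of $\zeta$ contains $V_b$. Otherwise it contains $V_{1-b}$. To *try* $b$, ask in turn about those values of formulas in $A$ that would give a $b$-argument signal $1$, stopping at a positive answer. Constant arguments need no questions. There are at most $2n+1$ outcomes. Each provides a permitted signal for $\zeta$, and all but at most one provide $b$.

Given a permitted signal $b$, any colour $c$, and any $H$-valuation $h$, we may *settle the tower* by defining each member $\tau(\zeta)$ as the constant $(b,c,h(\tau))$. This obeys the tables.

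**A step.** Suppose $T$ asks about $\varphi$. Let $K\neq\emptyset$ be the set of values leading to the light child.

*Case 1: $\varphi$ is settled.* Proceed as in Corollary 2.4.

*Case 2: $\varphi=\tau(\zeta)$ lies in a tower.* If no triple of the form $(b,c,h(\tau))$ lies in $K$, go to the heavy child without a question. Otherwise choose such $b,c,h$ and try $b$. Settle the tower using the signal obtained, $c$, and $h$, and go to the child determined by the value of $\varphi$. At most one outcome is heavy.

*Case 3: neither holds.* Starting from $\varphi$, descend for as long as possible to an argument that is neither settled nor in a tower. We reach a formula $\psi$, itself unsettled and in no tower, each of whose arguments is settled or in a tower.

- If $\psi$ begins with $\beta$, then, not being a source, it has an argument $\tau(\zeta)$ in a tower. Since $\tau$ is not a theorem, there is an $h$ with $h(\tau)\notin D$. Obtain a permitted signal and settle that tower using $h$.
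- If $\psi$ begins with an old connective, then it has no settled argument. Since it lies in no tower, two of its arguments lie in different towers. Obtain permitted signals and settle these two towers with different colours.

In both situations the entry of $\psi$ is now $V$. Settle $\varphi$ as an element of $K$, and settle all other formulas on the path from $\varphi$ to $\psi$ as $\#$. This is allowed because every row containing $\#$ has entry $V$. There are at most $(2n+1)^2$ outcomes, all light.

**Correctness.** Take values on $A$ consistent with the answers. Extend them to the settled formulas by their definitions. Extend them to each tower using a permitted signal, a colour, and an $H$-valuation. Then evaluate the remaining formulas bottom-up according to the tables. The resulting map obeys the tables on $F\setminus A$.

It also agrees with every step taken in $T$. This is clear except for a heavy step without a question in Case 2. There the formula stays in its tower until the whole tower is settled. Its value is thus always of the form $(b,c,h(\tau))$, which lies outside $K$. So $(\dagger)$ holds, and Lemma 2.3 applies with $Q=(2n+1)^2$. ∎

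## Appendix A. Derivations as sequences

Here a derived sequent may be used repeatedly. The exponential half of Theorem 3.2 remains true. We do not know whether the quasi-polynomial half does.

**Theorem A.1.** Let $M$ have an exhaustible table. For all large $m$ there is a set of assumptions from which the empty sequent has a derivation, as a sequence, of size $m^{O(1)}$, whereas every analytic such derivation has $2^{\Omega(m)}$ sequents.

*Proof.* We use $\mathbf\Sigma(P)$ from Section 3.2, with the ordering principle as $P$. The two arguments adapt those of Stålmarck [14] and of Bonet and Galesi [6]. The system has bits $x_{ij}$ and pointers $s_i$, for $1\le i,j\le m$, and the constraints
$$x_{ii}=0,\qquad x_{ij}=x_{jk}=1\Rightarrow x_{ik}=1,\qquad s_i=j\Rightarrow x_{ji}=1.$$

**A short derivation.** A *state* $(w,i,k)$, where $w$ has length at most $n-2$ and $0\le k\le m$, records that $w$ is ready and that $x_{1i},\dots,x_{ki}$ are cleared in $P^w$. It also records the codes of the bits of $w$. There are $m^{O(1)}$ states. Each corresponds to a sequent that is false exactly when the recorded information is true.

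If $k<m$, probe $x_{k+1,i}$. If it is cleared, pass to $(w,i,k+1)$. Otherwise the branch closes or $x_{k+1,i}=1$. In the latter case, probe $x_{h,k+1}$ for $h=1,\dots,k+1$, stopping at the first that is not cleared.

- If all are cleared, pass to $(w,k+1,k+1)$.
- If $x_{k+1,k+1}=1$, the branch closes.
- If $x_{h,k+1}=1$ with $h\le k$, read the cleared bit $x_{hi}$. Either transitivity fails or we obtain a longer ready word.

If $k=m$, read $s_i=j$ and the cleared bit $x_{ji}$. Again a constraint fails or we obtain a longer ready word.

A longer ready word $w'$ gives the state $(w',1,0)$ or, if its length is $n-1$, lets us close the branch. By Lemma 2.2(2), the sequent of each state has a derivation of size $m^{O(1)}$ from $\mathbf\Sigma(P)$ and the sequents of later states. The initial state corresponds to the empty sequent.

**Analytic derivations.** Suppose an analytic derivation has fewer than $2^{\delta m/3}$ sequents. Apply Lemma 3.4 to them with $W=m/3$.

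Call $\alpha$ *good* on a set $Z$ of variables if the bits of each copy describe a strict linear order and each pointer $s_i\in Z$ points below $i$ in its copy. If $2|Z|+1<m$, such an $\alpha$ can be changed outside $Z$ so that it is good on any one further variable as well. Only a new pointer $s_i$ requires a change. Choose $j\ne i$ that is neither an index of a variable in $Z$ nor the value of a pointer in $Z$. Move $j$ to the bottom of the order in that copy, and put $s_i=j$.

Walk back from the empty sequent, keeping an $\alpha$ that is good on the support of the current sequent and such that $\hat\alpha$ falsifies that sequent. By (c), the support has fewer than $m/3$ elements.

The exclusions of the premises that are not exclusions of the conclusion all concern one atom. They add fewer than $n$ variables to the support. For large $m$ we can make $\alpha$ good on these variables too. By (b), the conclusion stays false, so some premise is false, and we move to it.

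The walk ends at an assumption, which by (a) is of kind (i). Its support contains all the variables of a constraint violated by $\alpha$. This contradicts the goodness of $\alpha$. ∎
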